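# Lower Bounds on the Data Needed to Identify Quadratic Neural Networks from a Single Trajectory

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how short a trajectory can be if a small quadratic neural network is to be identified from it with an error proportional to the disturbance. A network with $M$ neurons and memory $n$ has of order $Mn$ parameters, and that many independent samples determine its quadratic form stably. A single trajectory is shown to be less informative. For fixed $M\ge3$, every estimator needs of order $n\log n$ samples, whatever signal of bounded power is used. With only $O(n)$ samples, every estimator amplifies some disturbance by a factor exponential in $\sqrt{\log n}$. For $M\ge 6$, convex training amplifies one by a power of $n$. The order $n\log n$ is sharp, since convex training attains it under white noise excitation. For that excitation the optimal order is $Mn\log n$ whenever $M\log M\le\log n$.

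## I. Introduction

The identification of polynomial systems from their response to white noise goes back to Wiener [1]. Its main practical difficulty is the number of coefficients, which is about $n^2/2$ for a quadratic system with memory $n$. A quadratic neural network with few neurons is a much smaller model, and Bartan and Pilanci [2] showed that it can be trained by semidefinite programming. Rodrigues and Givigi [3] applied these networks to system identification and control. For one input and one output, they assume a record of length $N\ge n+(n+2)(n+3)/2$. They also observe that a small part of the available data was enough in their experiments, and they ask for a theoretical explanation. This raises the question of how far their data requirement can be reduced.

For independent Gaussian regressors, $O(Mn)$ samples determine a quadratic form of rank $M$ stably [4], [5]. The regressors in reference [3], however, are overlapping windows of one signal. The closest results for such data concern complex forms of rank one:

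- Reference [6] recovers a fixed filter from the magnitude of a random convolution. Its sample size ranges from $n\,\mathrm{polylog}\,n$ to at least $n^2\,\mathrm{polylog}\,n$, depending on the filter.
- Repeated periodic experiments correspond to the coded diffraction patterns of reference [7]. For these, reference [8] shows that a particular random ensemble needs of order $\log n$ masks, and reference [9] attains the optimal sampling rate. Reference [10] gives a noise bound with a factor $\log^2n$.

The lower bound in [8] leaves open whether a better signal, in particular an aperiodic one, can remove the logarithm. The main result of this paper is that no signal can. We construct many networks whose outputs vary slowly along any given record, and show that two of them must have almost the same output.

The idea of confusing two frequencies appears, for the random masks just mentioned, in [8]. The counting of sparse vectors follows compressed sensing lower bounds such as [11], and the adaptive subdivision in Lemma 5 is an idea of Birman and Solomyak [12]. To show sharpness we use the sequential coupling of Marton [13] and Talagrand [14], run in an order that depends on the data. Paying for a data-dependent choice by its information content is in the spirit of [15].

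Section II reviews quadratic neural networks. Section III proves the lower bounds, and Section IV shows when they are attained. Examples and conclusions follow in Sections V and VI.

## II. Quadratic Neural Networks

Fix the activation $\sigma(v)=av^2+bv+c$ with $a\ne0$. A network with $M$ neurons, unit weight vectors $w_j\in\mathbb R^n$ and real weights $\alpha_j$ computes

$$f_{Z,z}(x)=\sum_{j=1}^M\alpha_j\sigma(w_j^Tx)=a\,x^TZx+b\,z^Tx+c\operatorname{Trace}Z,\tag{1}$$

where

$$(Z,z)=\sum_j\alpha_j\,(w_jw_j^T,\,w_j).\tag{2}$$

Let $\Omega(Z,z)$ be the least value of $\sum_j|\alpha_j|$ over all representations (2), with any number of neurons. This is a norm. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Euclidean, Frobenius and nuclear norms. The letter $C$ denotes positive constants that depend only on $a,b,c$ and may change from line to line. Throughout, $n\ge2$.

**Lemma 1** [2]. *The positive semidefinite matrices $\begin{bmatrix}Z&z\\z^T&\operatorname{Trace}Z\end{bmatrix}$ are exactly those for which (2) holds with all $\alpha_j\ge0$. Consequently, the semidefinite training program of [2], [3], with loss $l$ and coefficient $\beta$, is equivalent to*

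$$\min_{Z,z}\; l\big((f_{Z,z}(x_t)-y_t)_t\big)+\beta\,\Omega(Z,z).\tag{3}$$

**Lemma 2** [14]. *Let $\zeta$ have density $d$ with respect to a standard Gaussian measure. The increasing triangular transport map sends $\zeta$ to a standard Gaussian vector $\zeta'$ with $E\|\zeta-\zeta'\|^2\le2E\log d(\zeta)$.*

This map is built from conditional distribution functions, so it depends measurably on any parameter of $d$. Two other standard facts will be used. In an $m$-dimensional normed space, the unit ball and the unit sphere have $\delta$-nets with at most $(1+2/\delta)^m$ points. A quadratic polynomial $\phi$ of a Gaussian vector satisfies $\|\phi\|_{L^4}\le3\|\phi\|_{L^2}$ [16, Theorem 5.10], and hence $\|\phi\|_{L^1}\ge\|\phi\|_{L^2}/9$ by Hölder's inequality.

**Lemma 3.** *One has $\|Z\|_*\le\Omega(Z,z)\le\|Z\|_*+\|z\|$. For every orthogonal projection $P$, with $P^\perp=I-P$,*

$$\Omega(Z,z)\ge\Omega(PZP,Pz)+\tfrac12\|P^\perp ZP^\perp\|_*.\tag{4}$$

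*Proof.* The first inequality is the triangle inequality. The second holds because $(ww^T,0)$ and $(0,w)$ are half the sum and half the difference of the neurons $w$ and $-w$.

The right side of (4) is a seminorm, so it suffices to bound it by one on a single neuron $w$. Write $Pw=\rho v$ with $\|v\|=1$ and $0\le\rho\le1$. The neurons $\pm v$ with weights $(\rho^2\pm\rho)/2$ represent $(Pww^TP,Pw)$ at cost $\rho$. The right side is therefore at most $\rho+(1-\rho^2)/2\le1$. ∎

## III. System Identification

### A. Noise Gain of a Record

A record is a real sequence $s(1),\dots,s(N)$ with $N\ge n$. The regressors and labels are

$$x_t=[s(t),\dots,s(t+n-1)]^T,\qquad y_t=f_{Z,z}(x_t)+\nu_t,\qquad t=1,\dots,T,$$

where $T=N-n+1$ and $\nu$ is an unknown disturbance. The sequence $s$ may be an external input. It may also be the output of an autoregression, as in Example 2.

**Assumption 1:** $\frac1N\sum_{t}s(t)^2\le2$.

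This only fixes the scale of the signal. Another bound on the power would change the constants. *White noise* will mean that the $s(t)$ are independent standard Gaussian variables.

An estimator has *noise gain* $\kappa$ for $M$ neurons if

$$\|\hat Z-Z\|_F\le\kappa\|\nu\|_\infty$$

for every network with at most $M$ neurons and every $\nu$. The infinity norm is the loss used for identification in [3]. The Frobenius error matters for prediction: on a new standard Gaussian regressor, the root mean square prediction error is at least $\sqrt2|a|\,\|\hat Z-Z\|_F$.

Define

$$\kappa_M(s)=\sup\frac{\|Z-Z'\|_F}{\max_t|f_{Z,z}(x_t)-f_{Z',z'}(x_t)|},$$

where the supremum is over networks with at most $M$ neurons and $Z\ne Z'$. Every estimator has noise gain at least $\kappa_M(s)$. Indeed, it must return $Z$ on the exact labels of the first network, and these are disturbed labels of the second.

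Counting parameters gives, for $3\le M\le n$,

$$\kappa_M(s)<\infty\quad\Longrightarrow\quad N\ge Mn/14.\tag{5}$$

For $M=3$ this follows from $N\ge n$. Otherwise let $m=\lfloor M/4\rfloor\ge M/7$. The symmetric matrices supported on the union of the first $m$ rows and columns form a space of dimension at least $mn/2$. Each has rank at most $2m$ and is represented, with $z=0$, by $4m$ neurons. The linear map to the labels must be injective on this space.

### B. Networks with Slowly Varying Outputs

Put $K=N/n$. For an integer $B\ge3$, let $\lambda=4\pi B$ and

$$\|F\|_B=\frac1K\sum_{q=0}^{B+1}\lambda^{-q}\int_0^K|F^{(q)}(\theta)|\,d\theta,\qquad F\in C^{B+1}[0,K].$$

**Lemma 4.** *Let $n\ge16B$ and $D=\lfloor n/(8B)\rfloor$. There are mutually orthogonal rank two projections $\Pi_1,\dots,\Pi_D$, independent of $s$, such that each $f_j=f_{\Pi_j/2,\,0}$ has three neurons and $\Omega(\Pi_j/2,0)=1$. Moreover, $f_j(x_t)=g_j(t/n)$ for functions $g_j\in C^{B+1}[0,K]$ with the following properties.*

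*(a) Under Assumption 1, $\frac1D\sum_j\|g_j\|_B\le CB^3$.*

*(b) For white noise, $\big(E|g_j^{(q)}(\theta)|^2\big)^{1/2}\le CB\lambda^q$ for all $j$, all $\theta$ and all $q\le B+1$.*

*Proof.* Let $\chi(\theta)=\sin^{2B}(\pi\theta)$ on $[0,1]$ and $\chi=0$ elsewhere. Then $\chi\in C^{2B-1}(\mathbb R)$. On $[0,1]$ we have $\chi(\theta)=\sum_{|m|\le B}c_me^{2\pi\mathrm im\theta}$ with $\sum|c_m|=1$. Hence, for $q\le B+1$,

$$|\chi^{(q)}|\le(2\pi B)^q,\qquad \rho^2:=\sum_{m=0}^{n-1}\chi(m/n)^2=n\sum|c_m|^2\ge\frac n{3B}.\tag{6}$$

Put $\ell_j=(2B+1)j$, and consider the unit vectors

$$e_j=\rho^{-1}\big(\chi(m/n)e^{2\pi\mathrm i\ell_jm/n}\big)_{m=0}^{n-1}.$$

Their discrete Fourier transforms are supported on the disjoint intervals $[\ell_j-B,\ell_j+B]\subset(0,n/2)$. Thus the vectors $\sqrt2\operatorname{Re}e_j$ and $\sqrt2\operatorname{Im}e_j$ form an orthonormal family. Let $\Pi_j$ project onto the plane of the $j$th pair.

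Three unit vectors in this plane at mutual angles $2\pi/3$, each with weight $1/3$, represent $(\Pi_j/2,0)$. Their cost is one, which is minimal by Lemma 3. Also $f_j(x)=a|e_j^Tx|^2+c$.

Define

$$G_\ell(\theta)=\rho^{-1}\sum_{m=1}^N\chi(m/n-\theta)\,s(m)\,e^{2\pi\mathrm i\ell m/n},\qquad g_j=a|G_{\ell_j}|^2+c.$$

Since $|G_{\ell_j}(t/n)|=|e_j^Tx_t|$, we have $g_j(t/n)=f_j(x_t)$.

For fixed $\theta$, at most $n$ consecutive indices $m$ contribute to $G_\ell$. Parseval's identity therefore gives

$$\sum_{\ell=0}^{n-1}|G_\ell^{(q)}(\theta)|^2=\frac n{\rho^2}\sum_m\chi^{(q)}(m/n-\theta)^2s(m)^2.$$

Integrate, and use (6), Assumption 1 and $D\ge n/(16B)$, to obtain

$$\frac1{DK}\sum_j\int_0^K|G_{\ell_j}^{(q)}|^2\le96B^2(2\pi B)^{2q}.$$

By the Leibniz rule and the Cauchy–Schwarz inequality, the same average of $|(|G_{\ell_j}|^2)^{(q)}|$ is at most $96B^2\lambda^q$. Summing over $q$ proves (a).

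For white noise, (6) gives $E|G_\ell^{(q)}|^2\le3B(2\pi B)^{2q}$. These variables are centered Gaussian, so $E|G_\ell^{(q)}|^4\le3(E|G_\ell^{(q)}|^2)^2$. The Leibniz rule and Hölder's inequality now prove (b). ∎

The next lemma shows that there are few distinguishable outputs of this kind. Its bounds do not depend on $n$.

**Lemma 5.** *Let $J>0$ and $\mathcal F=\{F:\|F\|_B\le J\}$.*

*(a) The set $\mathcal F$ can be partitioned into at most $e^{CKB^2}$ classes, each of diameter at most $4BJe^{-B}$ in the uniform norm.*

*(b) There is a linear space of dimension at most $CKB$ that approximates every $F\in\mathcal F$ uniformly within $CKBJe^{-B}$.*

*Proof.* Divide $[0,K]$ into $L=\lceil100K\rceil$ intervals $I_i$ of length $\Delta=K/L$. Then $(\lambda\Delta)^B/B!\le(4\pi e\Delta)^B\le e^{-B}$. Set

$$A_i=\Delta^{-1}\sum_{q=0}^{B+1}\lambda^{-q}\int_{I_i}|F^{(q)}|,$$

so that $\sum_iA_i\le LJ$. For $q\le B$,

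$$\sup_{I_i}|F^{(q)}|\le\Delta^{-1}\int_{I_i}|F^{(q)}|+\int_{I_i}|F^{(q+1)}|\le B\lambda^qA_i.\tag{7}$$

The Taylor polynomial of degree $B-1$ thus approximates $F$ on $I_i$ within $BA_ie^{-B}\le BLJe^{-B}$. This proves (b).

For (a), let $m_i$ be the least positive integer with $A_i\le m_i^2J$. Then $\sum m_i^2\le\sum(2+2A_i/J)\le4L$, so there are at most $2^{4L}$ possible sequences $(m_i)$.

Divide $I_i$ into $m_i$ equal pieces. On each piece take the Taylor polynomial of degree $B-1$ at the left endpoint, in a variable rescaled to $[0,1]$. By (7), its error is at most $BA_im_i^{-B}e^{-B}\le BJe^{-B}$, and its coefficients have modulus at most $Bm_i^2Je^B$.

Round the coefficients to multiples of $Je^{-B}$. This adds an error of at most $BJe^{-B}$ and leaves at most $e^{4Bm_i}$ values for each coefficient. The interval $I_i$ carries $Bm_i$ coefficients, so there are at most $2^{4L}e^{16LB^2}$ rounded approximants in all. Two functions are placed in the same class when they have the same approximant. ∎

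For $u\in\mathbb R^D$, write $f_u=\sum u_jf_j$, $g_u=\sum u_jg_j$ and $Z_u=\frac12\sum u_j\Pi_j$. Then

$$\|Z_u\|_F=\|u\|/\sqrt2,\qquad\Omega(Z_u,0)=\|u\|_1.\tag{8}$$

Given $k$ disjoint groups of $Q$ indices, let $\mathcal U$ be the set of vectors with exactly one entry $\pm1$ in each group and all other entries zero.

**Lemma 6.** *Let $Q\ge64$. If at least half of $\mathcal U$ is partitioned into fewer than $Q^{k/4}$ classes, then some class contains $u,u'$ with $\|u-u'\|_1\ge k$ and $\|u-u'\|^2\ge k$.*

*Proof.* Each group in which $u$ and $u'$ differ contributes at least $2$ to both quantities. At most $2^k(2Q)^{k/2}$ vectors differ from a given one in fewer than $k/2$ groups. Since $|\mathcal U|=(2Q)^k$, a partition without the required pair has at least $\frac12(Q/2)^{k/2}\ge Q^{k/4}$ classes. ∎

### C. Lower Bound for Every Estimator

**Theorem 1.** *Let $3\le M\le n$ and $\kappa\ge1$.*

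*(a) Every record that satisfies Assumption 1 and $\kappa_M(s)\le\kappa$ has length*

$$N\ge\frac{Mn}{C}\left(1+\frac{\log(n/M)}{\log^2(2\kappa M)}\right).\tag{9}$$

*(b) If $s$ is white noise and*

$$N<\frac{Mn}{C}\left(1+\frac{\log(n/M)}{\log^2(2\kappa)}\right),$$

*then $\kappa_M(s)>\kappa$ with probability at least $0.9$.*

*Proof.* Put $\Gamma=\sqrt M$ in case (a) and $\Gamma=1$ in case (b). Let $B=\lceil C_0\log(2\kappa\Gamma)\rceil$, where the large constant $C_0$ is chosen below. In view of (5), it suffices to show that $\kappa_M(s)\le\kappa$ implies

$$CKB^2\ge M\log(n/M).\tag{10}$$

In case (b), this implication is needed only on an event of probability $0.9$.

If $n/M$ is bounded by a constant, or if $B>\sqrt{n/M}$, then (10) already follows from (5). Otherwise Lemma 4 applies. With $k=\lfloor M/3\rfloor$ and $Q=\lfloor D/k\rfloor$, we then have

$$Q\ge\max\{64,(n/M)^{1/4}\}.\tag{11}$$

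Let $u$ be uniform on $\mathcal U$. In case (a), the triangle inequality and Lemma 4(a) give

$$E_u\|g_u\|_B\le Q^{-1}\sum_j\|g_j\|_B\le CkB^3.$$

In case (b), the independence of the signs and Lemma 4(b) give $E_sE_u\|g_u\|_B\le C\sqrt kB^2$. By Markov's inequality, $E_u\|g_u\|_B\le10C\sqrt kB^2$ with probability at least $0.9$, and we restrict to this event.

In both cases, at least half of $\mathcal U$ satisfies $\|g_u\|_B\le J:=C\Gamma\sqrt kB^3$. Partition these vectors by Lemma 5(a). If $e^{CKB^2}<Q^{k/4}$, then Lemma 6 and (8) give two networks with at most $3k\le M$ neurons such that

$$\|Z_u-Z_{u'}\|_F\ge\sqrt{k/2},\qquad\max_t|f_u(x_t)-f_{u'}(x_t)|\le C\Gamma\sqrt k\,B^4e^{-B}.$$

Thus $\kappa_M(s)\ge e^B/(C\Gamma B^4)$. This constant $C$ does not depend on $C_0$, so the right side exceeds $\kappa$ when $C_0$ is large enough. The contradiction shows that $CKB^2\ge(k/4)\log Q$. Together with (11), this proves (10). ∎

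**Remark 1.** Part (a) does not assume that the signal is random, stationary or periodic. It also places no computational restriction on the estimator.

### D. Lower Bound for Convex Training

The program (3) can also be misled by a network with many neurons and a small regularizer. This replaces the squared logarithm in (9) by a single logarithm.

**Theorem 2.** *Let $6\le M\le n$ and let Assumption 1 hold. Suppose that (3), with any $\beta>0$ and any loss satisfying $l\ge0$ and $l(0)=0$, has noise gain $\kappa\ge1$ for $M$ neurons. Then*

$$N\ge\frac{Mn\log(n/M)}{C\log(2\kappa N/n)}.\tag{12}$$

*Proof.* Let $B=\lceil C_0\log(2\kappa K)\rceil$ and $k=\lfloor M/6\rfloor$. We must prove that $CKB\ge M\log(n/M)$. By (5), we may again assume that $n/M$ is large and $B\le\sqrt{n/M}$.

By Lemma 4(a), at least half of the indices $j$ satisfy $\|g_j\|_B\le CB^3$. Keep only these, and form $k$ groups of size $Q=\lfloor D/(2k)\rfloor$. Inequality (11) still holds. By Lemma 5(b), each retained $g_j$ is uniformly within $\epsilon=CKB^4e^{-B}$ of a function $p_j$ in a fixed space of dimension at most $CKB$.

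Define $Au=\sum u_jp_j$, and give the range of $A$ the norm $p\mapsto\min\{\|v\|_1:Av=p\}$. The set $A\mathcal U$ lies in the ball of radius $k$, which is covered by $9^{CKB}$ balls of radius $k/4$.

Suppose that $9^{CKB}<Q^{k/4}$. Lemma 6 then provides $d=u-u'$ and a vector $v$ with

$$k\le\|d\|_1\le2k,\qquad\|v\|_1\le k/2,\qquad Av=Ad.$$

Let the true network be $f_d$, which has at most $6k\le M$ neurons. Take the labels $y_t=f_v(x_t)$. The disturbance satisfies $\|\nu\|_\infty\le3k\epsilon$.

The network $f_v$ has zero loss. Hence every minimizer of (3) satisfies $\|\hat Z\|_*\le\Omega(\hat Z,\hat z)\le k/2$. The matrix $Y=\sum_j\operatorname{sign}(d_j)\Pi_j$ has operator norm one and $\|Y\|_F\le2\sqrt k$, so

$$2\sqrt k\,\|Z_d-\hat Z\|_F\ge\operatorname{Trace}\big(Y(Z_d-\hat Z)\big)\ge\|d\|_1-k/2\ge k/2.$$

Since $k\le14K$ by (5), we obtain

$$\kappa\ge\frac1{12\sqrt k\,\epsilon}\ge\frac{e^B}{CK^{3/2}B^4}.$$

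This is impossible for large $C_0$. Therefore $9^{CKB}\ge Q^{k/4}$, which proves (12). ∎

**Corollary 1.** *Fix $M\ge3$ and $K_0\ge1$. There is $\delta>0$ such that, for all large $n$, the following holds on every record with $N\le K_0n$ that satisfies Assumption 1. Every estimator has noise gain at least $e^{\delta\sqrt{\log n}}$. If $M\ge6$, convex training has noise gain at least $n^\delta$.*

*Proof.* Solve (9) and (12) for $\kappa$. ∎

## IV. White Noise Excitation

This section shows that the logarithm in Theorem 1 has the correct power. The record is white noise throughout.

### A. A Gaussian Coupling

Cut $S=\lfloor N/(2n)\rfloor$ disjoint segments of length $2n$ from the record. Let $\omega_j=\pi(2j-1)/(2n)$ for $j=1,\dots,n$. The sequences $n^{-1/2}\cos(\omega_jm)$ and $n^{-1/2}\sin(\omega_jm)$, $0\le m<2n$, form an orthonormal basis.

Let $\xi_{jk}\in\mathbb R^2$ be the coefficients of segment $k$ at frequency $\omega_j$. The vectors $\xi_j=(\xi_{jk})_{k\le S}\in\mathbb R^{2S}$ are independent and standard Gaussian. The first $n$ windows of segment $k$ are

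$$x_{kt}=\sum_jE_jO_j^t\xi_{jk},\qquad0\le t<n.$$

Here $E_j$ has rows $n^{-1/2}[\cos\omega_jm,\ \sin\omega_jm]$ for $0\le m<n$, and $O_j$ is the plane rotation that advances $m$ by one. We have $\|E_j\|_F=1$ and $\sum_jE_jE_j^T=I$.

For any matrices $V_j$ with two columns and any $\delta_j\in\mathbb R^2$,

$$\frac1n\sum_{t=0}^{n-1}\Big\|\sum_jV_jO_j^t\delta_j\Big\|^2\le\sum_j\|V_j\|_F^2\|\delta_j\|^2.\tag{13}$$

Indeed, extending the sum to $t<2n$ gives equality by orthogonality. We write $\operatorname{avg}$ for the average over the $Sn$ pairs $(k,t)$, and $\mathcal E_0$ for the event $\{\max_j\|\xi_j\|^2\le4S\}$.

**Lemma 7.** *Let $\mathcal E\subseteq\mathcal E_0$ have probability at least $e^{-L}$. Let $W\in\mathbb R^{n\times r}$ be any measurable function of the record with $W^TW=I$. Suppose that*

$$S\ge C\big(L+r\log n+r^2\log(2r)\big).$$

*Under the law conditioned on $\mathcal E$, one can construct vectors $v_{kt}$, each standard Gaussian in $\mathbb R^r$, such that*

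$$E\operatorname{avg}\|W^Tx_{kt}-v_{kt}\|^2\le200^{-2}.$$

*Proof.* All expectations are conditioned on $\mathcal E$. Let $\eta\in(0,1)$ be a small absolute constant.

*Step 1: rounding.* Put $V_j=W^TE_j$ and $V=[V_1\cdots V_n]$. Then $VV^T=I_r$ and $\|V_j\|_F\le1$. Round the Frobenius norm of each $V_j$ down to a multiple of $\eta/(2r\sqrt n)$. Round its direction to a fixed $\eta/(2r^{3/2})$-net of the unit sphere of $\mathbb R^{r\times2}$.

The resulting matrix is within $\eta/r$ of $V$ in Frobenius norm. Divide it by $1+\eta/r$ to obtain $\hat V=[\hat V_1\cdots\hat V_n]$. Then

$$\hat V\hat V^T\le I,\qquad\|V-\hat V\|_F\le2\eta/\sqrt r,\qquad\operatorname{Trace}(I-\hat V\hat V^T)\le4\eta.\tag{14}$$

The pairs $(j,\hat V_j)$ belong to a fixed set whose size $A$ satisfies $\log(nA)\le C(\log n+r\log(2r/\eta))$.

*Step 2: revealing the frequencies.* Order the frequencies as $\pi(1),\dots,\pi(n)$ so that the numbers $p_i=\|\hat V_{\pi(i)}\|_F^2$ are nonincreasing, with ties broken by index. Then $p_1\le1$ and $\sum p_i\le r$.

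Put $m_i=(\pi(i),\hat V_{\pi(i)})$ and $\zeta_i=\xi_{\pi(i)}$, and reveal $m_1,\zeta_1,m_2,\zeta_2,\dots$ in this order. Let $\mathcal G_i$ be the information available just after $m_i$ is revealed. Let $q_i$ be the conditional probability of the observed $m_i$, given what precedes it. Let $d_i$ be the conditional density of $\zeta_i$ given $\mathcal G_i$, relative to standard Gaussian measure and evaluated at $\zeta_i$.

For fixed values of $m_1,\dots,m_h$, the vectors $\zeta_1,\dots,\zeta_h$ are specified distinct members of the family $(\xi_j)$. Hence the joint density of $(m_i,\zeta_i)_{i\le h}$, relative to counting and Gaussian measures, is at most $e^L$. Thus, almost surely,

$$\sum_{i\le h}\log(q_id_i)\le L\qquad\text{for every }h.$$

Since the $p_i$ are nonincreasing, summation by parts gives $\sum_ip_i\log(q_id_i)\le L$. Moreover,

$$p_i\log\frac1{q_i}\le p_i\log(nA)+\frac1{nAq_i},\qquad E\frac1{q_i}\le A.$$

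It follows that

$$E\sum_ip_i\log d_i\le L+1+r\log(nA)=:U.$$

Apply Lemma 2 conditionally on $\mathcal G_i$. It gives a function $\zeta_i'$ of $\mathcal G_i$ and $\zeta_i$ that is standard Gaussian conditionally on $\mathcal G_i$. Since $p_i$ is $\mathcal G_i$-measurable,

$$E\sum_ip_i\|\zeta_i-\zeta_i'\|^2\le2U.\tag{15}$$

*Step 3: the Gaussian vectors.* Let $\zeta'_{ik}\in\mathbb R^2$ be the $k$th block of $\zeta_i'$. With an independent standard Gaussian vector $\gamma\in\mathbb R^r$, set

$$X_{kt}=\sum_i\hat V_{\pi(i)}O_{\pi(i)}^t\zeta'_{ik},\qquad v_{kt}=X_{kt}+(I-\hat V\hat V^T)^{1/2}\gamma.$$

Given $\mathcal G_i$, the earlier summands of $X_{kt}$ are known, and the $i$th is centered Gaussian with covariance $\hat V_{\pi(i)}\hat V_{\pi(i)}^T$. Successive conditioning gives, for $u\in\mathbb R^r$,

$$E\exp\big(\mathrm iu^TX_{kt}+\tfrac12u^T\hat V\hat V^Tu\big)=1.$$

Integrating over $\gamma$ yields $Ee^{\mathrm iu^Tv_{kt}}=e^{-\|u\|^2/2}$. Thus $v_{kt}$ is standard Gaussian.

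The difference $W^Tx_{kt}-v_{kt}$ has three parts, due to replacing $V$ by $\hat V$, replacing $\zeta$ by $\zeta'$, and adding $\gamma$. By (13)–(15) and $\mathcal E\subseteq\mathcal E_0$, their expected mean squares are at most $16\eta$, $2U/S$ and $4\eta$. The total error is therefore at most $60\eta+6U/S$. Choose $\eta$ small and then $C$ large. ∎

**Remark 2.** The vectors $v_{kt}$ need not be independent of each other or of $W$. Only their individual distributions are used.

**Lemma 8.** *Let $R\ge1$ be an integer and $S\ge CR(\log n+R\log(2R))$. With probability at least $1-1/n$,*

$$\frac1{14}\le\operatorname{avg}\big|x_{kt}^TZx_{kt}-\operatorname{Trace}Z+z^Tx_{kt}+m\big|\le\frac32$$

*for all symmetric $Z$ of rank at most $R$, all $z\in\mathbb R^n$ and all $m\in\mathbb R$ with $\|Z\|_F^2+\|z\|^2+m^2=1$.*

*Proof.* Let $r=\min(R+1,n)$. Write $Z=W\Lambda W^T$ and $z=Wu$, with $W^TW=I_r$ and $\Lambda$ diagonal. For $\theta=(\Lambda,u,m)\in\mathbb R^{2r+1}$, define

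$$\phi_\theta(v)=v^T\Lambda v-\operatorname{Trace}\Lambda+u^Tv+m,\qquad\psi_W(\theta)=\operatorname{avg}|\phi_\theta(W^Tx_{kt})|.$$

Let $\psi(\theta)=E|\phi_\theta(v)|$ for standard Gaussian $v$. Since $E\phi_\theta^2=2\|\Lambda\|_F^2+\|u\|^2+m^2$, we have $1/9\le\psi\le\sqrt2$ on the unit sphere.

Take a $1/100$-net of that sphere with at most $201^{2r+1}$ points, and put $L=\log(4n\cdot201^{2r+1})$. Fix a net point $\theta$ and a sign. Let $\mathcal E$ be the part of $\mathcal E_0$ on which $\pm(\psi_W(\theta)-\psi(\theta))>1/50$ for some $W$. Such a $W$ can be selected measurably from a countable dense set.

Suppose that $\mathcal E$ has probability at least $e^{-L}$. We have

$$|\phi_\theta(x)-\phi_\theta(v)|\le\|x-v\|^2+\|x-v\|\,(2\|\Lambda v\|+1).$$

Lemma 7 and the Cauchy–Schwarz inequality then give

$$\big|E[\psi_W(\theta)\mid\mathcal E]-\psi(\theta)\big|\le200^{-2}+3/200<1/50,$$

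a contradiction. So each of these events has probability less than $e^{-L}$.

By the chi-square tail bound, $\mathcal E_0$ fails with probability at most $n(2/e)^S\le1/(2n)$. Hence, with probability at least $1-1/n$, we have $|\psi_W-\psi|\le1/50$ on the net for all $W$.

Each $\psi_W$ is a seminorm. Its maximum on the sphere is therefore at most $(\sqrt2+1/50)/0.99<3/2$. Its minimum is at least $1/9-1/50-3/200>1/14$. ∎

### B. Convex Training Attains the Lower Bound

The passage from Lemma 8 to an error bound follows the usual argument for mixed-norm restricted isometries [4], [5], with (4) accounting for the regularizer $\Omega$. We take $b\ne0$, as in the default activation of [3].

**Theorem 3.** *Let $\mu=\min(|a|,|b|)/56$ and $\beta=\mu/(6\sqrt M)$. Let $l$ be a norm with $l(\nu)\ge\|\nu\|_1/T$, such as the infinity norm. Suppose that $s$ is white noise and*

$$N\ge CMn\big(\log n+M\log(2M)\big).$$

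*With probability at least $1-1/n$, the following holds for all networks with at most $M$ neurons and all disturbances. Every minimizer of (3) satisfies*

$$\big(\|\hat Z-Z\|_F^2+\|\hat z-z\|^2\big)^{1/2}\le\frac4\mu\,l(\nu).$$

*Proof.* Work on the event of Lemma 8 with $R=\lceil a^2/\beta^2\rceil\le CM$. Put $H=\hat Z-Z$ and $h=\hat z-z$. Let $e=(\|H\|_F^2+\|h\|^2)^{1/2}$ and $F=(f_{H,h}(x_t))_t$.

Split the eigenvalues of $H$, in order of decreasing modulus, into groups of $R$. This gives $H=\sum_iH_i$ with $\sum_{i\ge2}\|H_i\|_F\le\|H\|_*/\sqrt R$.

Apply the lower bound of Lemma 8 to $(aH_1,bh,(a+c)\operatorname{Trace}H)$, and its upper bound to each $(aH_i,0,0)$ with $i\ge2$. By homogeneity and the triangle inequality,

$$\operatorname{avg}|f_{H,h}(x_{kt})|\ge4\mu e-2|a|\,\|H\|_*/\sqrt R.$$

These $Sn$ windows are at least a quarter of all the windows, so

$$l(F)\ge\mu e-\tfrac\beta2\|H\|_*.\tag{16}$$

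Let $P$ project onto the span of the true weight vectors. Lemma 3 gives $\Omega(PHP,Ph)\le2\sqrt Me$. The matrix $H-P^\perp HP^\perp$ has rank at most $2M$ and Frobenius norm at most $e$, so its nuclear norm is at most $\sqrt{2M}e$. Applying (4) to $(\hat Z,\hat z)$ yields

$$\Omega(\hat Z,\hat z)-\Omega(Z,z)\ge\tfrac12\|H\|_*-3\sqrt Me.\tag{17}$$

Optimality in (3) and the triangle inequality give

$$l(F)+\beta\big(\Omega(\hat Z,\hat z)-\Omega(Z,z)\big)\le2l(\nu).$$

Substituting (16) and (17), we obtain $\mu e/2\le2l(\nu)$. ∎

**Corollary 2.** *Let $b\ne0$ and fix $\kappa\ge\max(1,4/\mu)$.*

*(a) For fixed $M\ge3$, the shortest record that satisfies Assumption 1 and admits an estimator of noise gain $\kappa$ has length $\Theta(n\log n)$.*

*(b) If $M\ge3$ and $M\log M\le\log n$, the least length at which white noise admits such an estimator with probability $1/2$ or more is $\Theta(Mn\log n)$.*

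*In both cases convex training attains the optimal order.*

*Proof.* Combine Theorems 1 and 3. White noise violates Assumption 1 with probability at most $(2/e)^{N/2}$. ∎

## V. Examples

**Example 1.** The logarithm does not occur for linear filters. Let $y_t=z^Tx_t+\nu_t$ and $N=2n-1$. Take $s(n)=\sqrt n$ and all other samples zero. Assumption 1 holds, and each label is one coordinate of $\sqrt n\,z$ plus a disturbance. Dividing by $\sqrt n$ gives $\|\hat z-z\|\le\|\nu\|_\infty$. Thus $2n-1$ samples identify a linear filter with noise gain one. By Corollary 1, no record of length $O(n)$ gives a bounded gain for three quadratic neurons.

**Example 2.** Consider the scalar autoregression of [3], with an equation error added:

$$y(t+1)=f\big(y(t-n+1),\dots,y(t),u(t)\big)+\nu(t).$$

Suppose that a network $f_0$ with $M_0$ neurons generates a record with $\nu=0$. The input may come from any open-loop, feedback or adaptive rule. Let $s$ be the output sequence without its last sample, and suppose that it satisfies Assumption 1.

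If (9) fails, there are networks $f'$ and $f''$ with at most $M$ neurons such that

$$\|Z'-Z''\|_F>\kappa\max_t|f'(x_t)-f''(x_t)|.$$

Extend their weight vectors by a zero in the input coordinate. The plant $f_0+f'-f''$, with equation error $f''(x_t)-f'(x_t)$, produces exactly the same inputs and outputs. An estimator that is exact on $f_0$ has error $\|Z'-Z''\|_F$ on this plant. Hence no estimator has noise gain $\kappa$ for $M_0+2M$ neurons, and closing the loop does not avoid the lower bound.

## VI. Conclusions

This paper studied how far the data requirement for quadratic neural networks can be reduced when the regressors come from one trajectory. The results can be summarized as follows.

- For a fixed number $M\ge3$ of neurons, the order $n^2$ assumed in [3] can be lowered to $n\log n$ under white noise excitation, with the same convex program. No signal and no estimator can lower it further while keeping the noise gain bounded.
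- With $O(n)$ samples, the noise gain is at least $e^{\delta\sqrt{\log n}}$ for every estimator. For convex training with $M\ge6$ it is at least $n^\delta$. Whether these two growth rates can be attained is not settled here.
- For white noise, the optimal length is of order $Mn\log n$ when $M\log M\le\log n$. For wider networks a gap remains between Theorems 1 and 3.
- The lower bound for every estimator covers autoregressions under feedback. The upper bound requires the windowed signal itself to be white noise, so it applies to systems with finite input memory.

## References

[1] N. Wiener, *Nonlinear Problems in Random Theory*. MIT Press, 1958.

[2] B. Bartan and M. Pilanci, "Neural spectrahedra and semidefinite lifts: Global convex optimization of polynomial activation neural networks in fully polynomial-time," arXiv:2101.02429, 2021.

[3] L. Rodrigues and S. Givigi, "Analysis and design of quadratic neural networks for regression, classification, and Lyapunov control of dynamical systems," arXiv:2207.13120, 2022.

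[4] T. T. Cai and A. Zhang, "ROP: Matrix recovery via rank-one projections," *Annals of Statistics*, vol. 43, 2015.

[5] Y. Chen, Y. Chi, and A. J. Goldsmith, "Exact and stable covariance estimation from quadratic sampling via convex programming," *IEEE Transactions on Information Theory*, vol. 61, 2015.

[6] Q. Qu, Y. Zhang, Y. C. Eldar, and J. Wright, "Convolutional phase retrieval via gradient descent," arXiv:1712.00716, 2019.

[7] E. J. Candès, X. Li, and M. Soltanolkotabi, "Phase retrieval from coded diffraction patterns," *Applied and Computational Harmonic Analysis*, vol. 39, 2015.

[8] D. Gross, F. Krahmer, and R. Kueng, "Improved recovery guarantees for phase retrieval from coded diffraction patterns," *Applied and Computational Harmonic Analysis*, vol. 42, 2017.

[9] G. Huang and S. Li, "PhaseLift for coded diffraction patterns: Optimal sampling rate," arXiv:2608.02450, 2026.

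[10] J.-F. Cai, Z. Jin, T. Wu, and R. Xia, "Stable recovery and benign overparameterized landscapes for phase retrieval from coded diffraction patterns," arXiv:2609.30825, 2026.

[11] S. Foucart, A. Pajor, H. Rauhut, and T. Ullrich, "The Gelfand widths of $\ell_p$-balls for $0<p\le1$," *Journal of Complexity*, vol. 26, 2010.

[12] M. Sh. Birman and M. Z. Solomyak, "Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$," *Matematicheskii Sbornik*, vol. 73, 1967.

[13] K. Marton, "A simple proof of the blowing-up lemma," *IEEE Transactions on Information Theory*, vol. 32, 1986.

[14] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geometric and Functional Analysis*, vol. 6, 1996.

[15] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," in *Proceedings of AISTATS*, 2016.

[16] S. Janson, *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.
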